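# Pricing Symmetric Goods by Pooling: Convex Networks Need Depth Θ(ε⁻⁴) in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** TEDI (Ma et al., 2025) learns truthful mechanisms whose pricing rules are convex networks, and its authors propose making these networks permutation-equivariant. This paper determines the revenue cost of that proposal for *convex pooling networks*, in which all goods share the same convex layers and communicate through mean and max pooling.

For one additive buyer with exchangeable values in $[0,1]^m$, the revenue loss of the best network with $L$ pooling layers is $\Theta(L^{-1/4})$ per good, in the worst case over $m$ and the distribution. The lower bound holds for every width, all weight magnitudes and all convex nondecreasing activations. It uses an explicit correlated distribution with a density, on any even number $m\ge C\sqrt L$ of goods. Thus $\Theta(\varepsilon^{-4})$ pooling layers are necessary and sufficient to guarantee loss $\varepsilon$ per good. If either convexity or weight sharing is dropped, one layer suffices for every $\varepsilon$.

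## 1 Introduction

Differentiable economics searches for good mechanisms inside a parameterized class, so the choice of class limits the attainable revenue. Ma, Wang, Duan, Cheng and Deng [1] represent a mechanism by a *pricing rule*, a convex function that prices every randomized allocation. Their algorithm TEDI parameterizes this rule by a GroupMax network. They show that the resulting class is *fully expressive*: it comes arbitrarily close to the optimal revenue, and one hidden layer is enough.

The goods in their experiments are symmetric. They therefore ask for an architecture that is both convex and permutation-equivariant, and expect it to improve TEDI [1, Section 5 and "Open Problems"]. The expectation is natural. Symmetrizing a mechanism preserves its revenue [2], and a single pooling layer approximates every continuous symmetric function [3].

However, the two requirements interfere with each other.

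**Example 1.1 (A Missing Bundle, Informal).** *A seller offers any 49% of the goods at one price and any 51% at another. A buyer wants a particular 50%. Randomizing evenly between the offers gives her only 49.5% of the goods from her desired set. So convexity does not force the seller to offer 50% at the average price, and withholding this bundle lowers the buyer's rent.*

*A convex network with $L$ pooling layers turns out to behave like an observer who samples $L$ goods. It has difficulty withholding the middle bundle when the sizes differ by much less than $L^{-1/2}$.*

### 1.1 Our Contributions

Our main contribution is a lower bound (Theorem 2.3). For one additive buyer with suitably correlated exchangeable values, every convex network with $L$ layers of mean and max pooling loses $\Omega(L^{-1/4})$ revenue per good. Only $O(\sqrt L)$ goods are needed. Hence this equivariant version of TEDI is not fully expressive at any fixed depth, whatever its width or training procedure.

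The loss is much larger than the $L^{-1/2}$ suggested by Example 1.1, because our instance makes that error recur at $\Theta(L^{1/4})$ consecutive price levels. A matching upper bound, built from standard ideas, shows that the exponent is exact (Section 4).

Related works are discussed in Appendix A, and the proofs are in Appendix B.

## 2 Preliminary

There are $m$ goods and one buyer with type $t\in[0,1]^m$. Values and prices are measured **per good**: her utility for allocation $x\in[0,1]^m$ at price $p$ is $\langle t,x\rangle-p$, where $\langle t,x\rangle=\frac1m\sum_jt_jx_j$. The type distribution $\mathcal F$ is *exchangeable*, that is, invariant under permutations of the goods. Let $\mathrm{OPT}(\mathcal F)$ be the supremum revenue of truthful, individually rational mechanisms.

As in [1], a function $F$ induces the pricing rule $F(x)-F(0)$, and the buyer picks an allocation that maximizes her utility. We write $\mathrm{Rev}(F)$ for her expected payment. All results hold for every tie-breaking rule. The mean and the extreme coordinates of $x$ are $\bar x$, $x_{\max}$ and $x_{\min}$.

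**Definition 2.1 (Convex Pooling Network).** Starting from empty vectors $h^0_j$ and $g^0$, compute for $k=1,\dots,L$
$$h_j^k=\Phi_k(x_j,\bar x,h_j^{k-1},g^{k-1}),\qquad g^k=\Big(\tfrac1m\sum_jh_j^k,\ \max_jh_j^k\Big),$$
with a coordinatewise maximum, and output $F(x)=\Phi_{L+1}(\bar x,g^L)$. Each coordinate of each $\Phi_k$ is a finite convex function, nondecreasing in its $h$ and $g$ arguments. The widths are arbitrary. The class of these functions is $\mathcal N_L$.

**Remark 2.2.** *Each $\Phi_k$ may itself be a convex network of any depth, using GroupMax, its log-sum-exp smoothing, ReLU or softplus. Skip connections are obtained by copying channels. The definition does not include sorting or neurons indexed by pairs of goods.*

**Theorem 2.3 (The Revenue Cost of Pooling).** *There are absolute constants $c,C>0$ such that the following holds for every $L\ge1$.*

*(a) For every even $m\ge C\sqrt L$, there is an exchangeable $\mathcal F$ with a density on $[0,1]^m$ such that every $F\in\mathcal N_L$ has*
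$$\mathrm{Rev}(F)\le\mathrm{OPT}(\mathcal F)-cL^{-1/4}.$$

*(b) For every $m$ and every exchangeable $\mathcal F$,*
$$\sup_{F\in\mathcal N_L}\mathrm{Rev}(F)\ge\mathrm{OPT}(\mathcal F)-2L^{-1/4}.$$
*GroupMax activations and mean pooling suffice for (b).*

### 2.1 Characterization Results

We study networks on allocations with two distinct coordinates. Let $m$ be even. For $y=(a,b)\in\mathbb R^2$, put $\mu=(a+b)/2$ and $\sigma=a-b$. For $|\theta|<1/2$ with $\theta m$ an integer, define
$$x^\theta(y)_j=\begin{cases}\mu+(\tfrac12-\theta)\sigma,&j\le(\tfrac12+\theta)m,\\ \mu-(\tfrac12+\theta)\sigma,&\text{otherwise.}\end{cases}$$
This vector has mean $\mu$ and spread $\sigma$. For $\theta=0$, its coordinates are $a$ and $b$. Put $f_\theta(y)=F(x^\theta(y))$.

We write an affine function of $y$ as $z=z^\mu\mu+z^\sigma\sigma+z^0$. It *supports* a function at a point if it is a global lower bound with equality there.

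A *causal labeling* of $x$ is a random sequence $(X_k,\beta_k)_{k\le L}$ with $\beta_k\in\{\pm1\}$, in which $X_k$ is a uniformly random coordinate of $x$, independent of all earlier pairs. The labels are otherwise unrestricted.

**Definition 2.4 (Certificate).** A certificate of length $L$ for $F$ consists of functions $\Delta_k\ge0$ of $(\beta_1,\dots,\beta_{k-1})$, and functions $A\ge0$, $B\ge0$, $Z^\mu$, $Z^0$ of $\beta$, such that
$$F(x)\ge\mathbb E\Big[\sum_k\Delta_k\beta_k(X_k-\bar x)+A(x_{\max}-\bar x)+B(\bar x-x_{\min})+Z^\mu\bar x+Z^0\Big]\tag{1}$$
for every $x\in\mathbb R^m$ and every causal labeling of $x$. Put
$$Z^\sigma=\tfrac12\Big(\sum_k\Delta_k+A+B\Big),\qquad Z(y)=Z^\mu\mu+Z^\sigma\sigma+Z^0.$$
The *mean* of the certificate is the affine function $\mathbb EZ$ for uniform $\beta$.

**Lemma 2.5 (Networks Have Short Certificates).** *Let $F\in\mathcal N_L$. If $z$ supports $f_0$ at a point with $\sigma\ge0$, and $z^\sigma\ge0$, then $F$ has a certificate of length $L$ with mean $z$.*

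The width of the network does not appear in this lemma, which is why our lower bound does not depend on it.

## 3 Design of the Hard Instance

Two challenges separate Example 1.1 from Theorem 2.3(a).

**Challenge 1: Amplifying the Loss.** One missing bundle is worth only about $L^{-1/2}$. We place many of them along a chain of incentive constraints, so that extra rent conceded at one level passes to all higher levels. An equal-revenue distribution makes the additional levels almost free for an unrestricted seller.

**Challenge 2: Allowing Different Allocations.** A network need not approximate our preferred pricing rule. It may perturb the two offers so that their means distinguish them. We spread the types over a planar region and show that such perturbations help only a small fraction of them.

### 3.1 Construction

Let $\gamma$ be a sufficiently small absolute constant. Constants hidden in $O(\cdot)$ never depend on $\gamma,L,m$ or $F$. Set
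$$\omega=\frac{\gamma}{\sqrt L},\qquad \delta=\frac{\lambda\omega}2,\qquad K=\Big\lfloor\frac{\gamma^{3/2}}{8\sqrt\delta}\Big\rfloor,\qquad \ell=\frac{\gamma}{8K},\qquad \Gamma=\frac{\gamma^2\delta}{32\ell}.$$
Here $\lambda\in[\gamma^7/2,\gamma^7]$ is chosen to make $\delta m$ an integer, which is possible when $m\ge4\gamma^{-8}\sqrt L$. Since $\sqrt{\delta/\gamma}\le\ell\le2\sqrt{\delta/\gamma}\le\gamma^3$, we have
$$\gamma\ell^2\ge\delta,\qquad\delta=O(\gamma\Gamma),\qquad \frac{\gamma^{13/2}}{128}L^{-1/4}\le\Gamma\le\gamma^3.\tag{2}$$

**Types.** For $v=(s,r)\in\mathbb R^2$, put $T=s+r$ and $W=(s-r)/2$. The type $t^\theta(v)$ values the first $(\frac12+\theta)m$ goods at $T+W/(\frac12+\theta)$ and the others at $T-W/(\frac12-\theta)$. For $\theta,\theta'\in\{0,\pm\delta\}$, direct computation gives
$$\langle t^\theta(v),x^{\theta'}(y)\rangle=T\mu+\varrho_{\theta\theta'}W\sigma,\tag{3}$$
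where
$$\varrho_{\theta\theta}=1,\qquad\varrho_{0,\pm\delta}=1-2\delta,\qquad\varrho_{\pm\delta,0}=\frac1{1+2\delta},\qquad\varrho_{\pm\delta,\mp\delta}<1.$$
When $\theta=\theta'$, the value equals $v\cdot y=sa+rb$. When $W,\sigma\ge0$, permuting the allocation cannot increase (3).

**Base distribution.** Draw $\tau$ uniformly from $[0,\gamma]$. Independently draw $s\in[1,1+\gamma]$ with $\Pr[s\ge s']=1/s'$ on this interval. Set
$$r=\tau+(2-\tau/\gamma)(s-1).$$
The law of $v$ has an atom at $v^*=(1+\gamma,2\gamma)$. Its density $\varphi$ is at least $1$ on the rectangle
$$\Omega=[1,1+\gamma/4]\times[\gamma/2,\gamma].$$

**Perturbing the sizes.** Divide the $s$-range of $\Omega$ into $2K$ *stripes* of width $\ell$, numbered from the left. Let $\psi(s)$ rise linearly from $0$ to $1$ on odd stripes and fall back to $0$ on even stripes. Let $\chi(r)$ be the symmetric tent of height $1$ on $[\gamma/2,\gamma]$.

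If $v\in\Omega$, then with probability $\psi(s)\chi(r)/\varphi(v)$ choose $\theta$ uniformly from $\{\pm\delta\}$. In all other cases set $\theta=0$. The buyer's type is a uniformly random permutation of $t^\theta(v)$.

These values lie in $[0,3]$. We rescale them and add a density in Appendix B.8.

### 3.2 Revenue Accounting

Consider a compact, permutation-invariant menu of allocations and prices that contains the outside option. Let $U_\theta(v)$ be the utility of $t^\theta(v)$. It is a convex Lipschitz function on $\mathbb R^2$.

Averaging her chosen allocation within each of her two classes of goods gives a vector $x^\theta(y)$. We call $y$ her *reduced allocation*. It is a subgradient of $U_\theta$ at $v$, and she pays $v\cdot y-U_\theta(v)$. Define
$$\kappa(v)=\tfrac12\big(U_\delta(v)+U_{-\delta}(v)\big)-U_0(v).$$
Withholding the middle bundle makes $\kappa$ positive. Let $\kappa_{\rm even}$ and $\kappa_{\rm odd}$ be the $\chi$-weighted averages of $\kappa$ over the even and odd stripes of $\Omega$. Put $R=(1+3\gamma)/(1+\gamma)$.

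**Lemma 3.1 (Revenue Identity).** *If $|\kappa|\le3\delta$ on $\Omega$, the menu earns*
$$R-\mathrm{Def}+\frac\Gamma\delta(\kappa_{\rm even}-\kappa_{\rm odd})+O(\gamma\Gamma).$$
*The deficit is a sum of three nonnegative terms:*
$$\mathrm{Def}=\frac{v^*\cdot((1,1)-y^*)}{1+\gamma}+\mathbb E_\tau U_0(1,\tau)+\mathbb E_\tau\int_1^{1+\gamma}c(s,\tau)\,b(s,\tau)\,ds.$$
*Here $0\le c(s,\tau)\le2$, $(a,b)$ is the expected reduced allocation of $t^0(v)$, and $y^*$ is that of $t^0(v^*)$.*

An unrestricted seller can offer only the middle size on odd stripes, and only the two outer sizes on even stripes.

**Proposition 3.2.** *Some menu earns at least $R+(2-O(\gamma))\Gamma$.*

### 3.3 Bounding the Networks

#### 3.3.1 Tilting the Labels

A certificate obtained at $\theta=0$ also bounds prices at $\theta=\pm\delta$. To make this bound accurate, we bias its labels by a bounded martingale.

**Lemma 3.3 (Tilting).** *Suppose $F$ has a certificate of length $L$ with mean $z$ and $z^\sigma\le1$. Put $\mathrm{gap}_\theta=f_\theta-z$. There are affine functions $D,Q$, with $|D^\sigma|\le2$ and $0\le Q^\sigma\le2$, such that for all $y$ with $0\le\sigma\le1$ and all $\theta\in\{0,\pm\delta\}$,*
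$$|D(y)|\le\mathrm{gap}_0(y)+7\omega,\tag{4}$$
$$|Q(y)|\le2|\mathrm{gap}_\theta(y)|+\gamma^2|f_\theta(y)|+6\omega,\tag{5}$$
$$\mathrm{gap}_{\pm\delta}(y)\ge\pm\lambda D(y)-2\delta\sigma(Q^\sigma+2\lambda).\tag{6}$$

#### 3.3.2 Averaging over Types

If the two perturbed types have the same reduced allocation, the terms $\pm\lambda D$ cancel. The next lemma controls the average failure of this cancellation.

Let $U:\mathbb R^2\to\mathbb R$ be convex and let $\eta>0$. Define
$$\mathcal M(v)=\{w\in[-1,1]^2:U(v+w)+U(v-w)-2U(v)\le\eta\}.$$
Call $y$ a *$\lambda\eta$-subgradient* at $v$ if $U(v')\ge U(v)+(v'-v)\cdot y-\lambda\eta$ for all $v'$. Let $e(v)$ be the maximum of $|w\cdot(y-y')|$ over $w\in\mathcal M(v)$ and such subgradients $y,y'$.

**Lemma 3.4 (Averaging).** *For every convex $U$ and every $\eta>0$, we have $\int_\Omega e(v)\,dv=O(\eta\sqrt\lambda)$.*

Together, the two lemmas show that a network with high revenue has $\kappa_{\rm even}\le O(\gamma\delta)$. It therefore misses about half of the gain in Proposition 3.2.

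**Proposition 3.5.** *Every $F\in\mathcal N_L$ earns at most $R+(1+O(\gamma))\Gamma$.*

## 4 A Matching Construction

Let $S_t(x)=\max_\pi\langle\pi t,x\rangle$, where $\pi$ ranges over permutations. We approximate $S_t$ by a dynamic program for online assignment, using one pooling layer per round.

**Lemma 4.1 (Online Assignment).** *For every $t\in[0,1]^m$, some $V\in\mathcal N_L$ built from GroupMax and mean pooling satisfies $S_t-\frac1{2\sqrt L}\le V\le S_t$ on $[0,1]^m$.*

A standard discount converts price accuracy into revenue.

**Lemma 4.2 (Discounting).** *Let $p,P$ be continuous pricing rules that vanish at $0$, and let $t,t'\in[0,1]^m$. Suppose $0<\xi\le1$ and*
$$\max(P-p)-\min(P-p)+\|t-t'\|_\infty\le\xi.$$
*Then the payment of $t'$ under $(1-\sqrt\xi)P$ is at least the payment of $t$ under $p$, minus $2\sqrt\xi$.*

These lemmas give Theorem 2.3(b). The same argument shows that the loss comes from combining convexity with pooling.

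**Corollary 4.3.** *For every exchangeable $\mathcal F$, each of the following classes, with unbounded width, has supremum revenue $\mathrm{OPT}(\mathcal F)$:*

1. *one GroupMax layer without weight sharing;*
2. *networks with one mean-pooling layer and no convexity constraint;*
3. *one GroupMax layer applied to the sorted allocation, with its weight vectors sorted in the same order.*

*The third class is both convex and permutation-invariant.*

## 5 Conclusions and Future Works

Imposing symmetry on a convex pricing rule through $L$ layers of mean and max pooling costs $\Theta(L^{-1/4})$ revenue per good in the worst case. The obstruction already appears with one buyer, and in that setting a sorting layer removes it.

The result is asymptotic, and we have not optimized its constants or the width in the upper bound. Our hard distribution is correlated and uses $\Omega(\sqrt L)$ goods. We do not determine the rates for i.i.d. values, for a fixed number of goods, or for networks with neurons indexed by tuples of goods.

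## Appendix A: Related Works

**Equivariant Architectures.** The closest works are [1], which poses the question, and Qin et al. [2], who show that symmetrizing a mechanism preserves revenue and improves generalization bounds. Without convexity, pooling architectures are universal [3, 4], and [5] gives quantitative rates for them. Theorem 2.3 is consistent with these results: the good menu in our instance is symmetric, but shallow convex pooling networks cannot match it.

**Representation of Convex Functions.** Input convex and GroupMax networks come from [6] and [7]. Hertrich and Loho [8] bound the size of convex networks through extension complexity. The depth bounds in [9, 10] concern ReLU gates or maxima of two inputs. These bounds do not apply when the width and group size are unrestricted, as they are here.

**Complexity of Near-Optimal Mechanisms.** The lower bounds in [11, 12] concern description length and menu size. A network in $\mathcal N_L$ may have arbitrarily many parameters and infinitely many menu options.

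**Sources of the Techniques.** The discount in Lemma 4.2 is usually attributed to Nisan; see [13]. Balseiro, Besbes and Castro [14] show that small slack in incentive constraints can be worth its square root. Our amplification is a relative of that effect, with slack supplied by mismatched bundle sizes under exact truthfulness. Integrating revenue by parts is standard [15]. Lemma 4.1 follows the idea behind multiple-choice secretary algorithms [16]. Causal labelings are causal couplings in the sense of [17]. The sets $\mathcal M(v)$ are a version of Macbeath regions, and the covering argument follows [18].

## Appendix B: Omitted Proofs

### B.1 Proof of Lemma 2.5

Fix the support point $y_0$, with mean $\mu_0$ and spread $\sigma_0\ge0$. Call a symmetric convex function $G$ *$k$-good* if the following holds. For every $z$ supporting $G(x^0(\cdot))$ at $y_0$, there is a certificate of length $k$ for $G$ whose mean

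- has the coefficients $z^\mu$ and $z^0$;
- has $\sigma$-coefficient equal to $z^\sigma$ if $\sigma_0>0$, and at least $|z^\sigma|$ if $\sigma_0=0$.

Certificates can be padded with unused rounds and combined with nonnegative weights. We show by induction that every coordinate of $g^k$ is $k$-good.

Unrolling the recursion writes each coordinate of $h_j^k$ as $H(x_j,\bar x,G(x))$. Here $G$ lists all earlier pooled features, and $H(X,\mu,g)$ is convex and nondecreasing in $g$. Put
$$H_\pm(y)=H\big(\mu\pm\sigma/2,\ \mu,\ G(x^0(y))\big).$$
By the subgradient chain rule, every affine function supporting $H_\pm$ at $y_0$ has the form
$$\pm\alpha_\pm\sigma/2+T_\pm\mu+C_\pm+\sum_ic_{\pm,i}\,z_{\pm,i}(y).\tag{7}$$
In this expression $c_\pm\ge0$, each $z_{\pm,i}$ supports $G_i(x^0(\cdot))$ at $y_0$, and
$$H(X,\mu,g)\ge\alpha_\pm(X-\mu)+T_\pm\mu+C_\pm+c_\pm\cdot g\tag{8}$$
holds everywhere, with equality at $(\mu_0\pm\sigma_0/2,\mu_0,G(x^0(y_0)))$. (This is the Lagrange multiplier rule for the strictly feasible constraints $g\ge G(x^0(y))$.)

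*Mean pooling.* The pooled feature restricts to $(H_++H_-)/2$. So $z$ is the average of two functions (7), one for each sign. If $\sigma_0>0$, monotonicity of subgradients gives $\alpha_+\ge\alpha_-$. If $\sigma_0=0$, exchange the two sets of coefficients if necessary to obtain this inequality.

Apply (8) at $(X_1,\bar x,G(x))$ with sign $\beta_1$, and take expectations. Since $\mathbb EX_1=\bar x$, the first term becomes $\mathbb E[\Delta_1\beta_1(X_1-\bar x)]$ with $\Delta_1=(\alpha_+-\alpha_-)/2\ge0$. Conditional on the first pair, the remaining labeling is causal. Bound each $G_i(x)$ by its certificate for $z_{\beta_1,i}$. The result is a certificate of length $k$. The new round contributes $|\alpha_+-\alpha_-|/4$ to the $\sigma$-coefficient, so the mean is as required.

*Max pooling.* The feature restricts to $\max(H_+,H_-)$. So $z$ is a convex combination of functions (7) for signs that attain the maximum at $y_0$.

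For such a sign, apply (8) with $X=x_{\max}$ if $\alpha_\pm\ge0$, and with $X=x_{\min}$ otherwise. Then substitute the certificates of the $G_i$. This adds $|\alpha_\pm|$ to $A$ or $B$, and hence $|\alpha_\pm|/2$ to the $\sigma$-coefficient. If $\sigma_0>0$, maximality and (8) imply $\pm\alpha_\pm\ge0$, so this contribution agrees with (7). The induction is complete.

The output layer is the special case in which $H$ does not depend on $X$. It needs no new round, so $F$ is $L$-good. This proves the lemma if $\sigma_0>0$.

If $\sigma_0=0$, symmetry and convexity give $F(x)\ge F(\bar x\mathbf 1)\ge z^\mu\bar x+z^0$. This is a certificate with $\sigma$-coefficient zero. A convex combination with the certificate above has mean exactly $z$. ∎

### B.2 Proof of Lemma 3.1

First suppose all types have $\theta=0$. Along the line with parameter $\tau$, the derivative of $U_0$ in $s$ is $a+(2-\tau/\gamma)b$ almost everywhere. The variable $s$ has survival function $1/s$, density $1/s^2$, and an atom of mass $1/(1+\gamma)$. The revenue on this line is therefore
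$$\frac{v^*\cdot y^*}{1+\gamma}-U_0(1,\tau)+\int_1^{1+\gamma}\Big(\frac{sa+rb}{s^2}-\frac{a+(2-\tau/\gamma)b}{s}\Big)ds.$$
The terms in $a$ cancel. Averaging over $\tau$ gives $R-\mathrm{Def}$, with $c(s,\tau)=(2-\tau/\gamma)/s-r/s^2\in[0,2]$.

Perturbing the sizes adds $\int_\Omega\psi\chi\,(v\cdot\nabla\kappa-\kappa)$. Since $\psi\chi$ vanishes on $\partial\Omega$, integration by parts turns this into
$$-\int_\Omega\kappa\,(3\psi\chi+r\psi\chi'+s\psi'\chi).$$
The first two terms contribute $O(\delta)=O(\gamma\Gamma)$, because $|r\chi'|\le4$. In the last term, $s=1+O(\gamma)$, and $\psi'$ equals $1/\ell$ on odd stripes and $-1/\ell$ on even stripes. The integral of $\chi$ over either family of stripes is $\gamma^2/32=\ell\Gamma/\delta$. The identity follows. ∎

### B.3 Proof of Proposition 3.2

Put $q_0=0$. For $1\le i\le2K$, define
$$q_i=1-\gamma+4i\ell,\qquad s_i=1+(i-1)\ell,\qquad P_i=\sum_{k\le i}s_k(q_k-q_{k-1}).$$
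Note that $q_{2K}=1$. Let $y_i$ have $\mu=q_i/2$ and $\sigma=(1-2\delta)q_i$.

*Tier $i$* offers, at price $P_i$, all permutations of $x^0(y_i)$ if $i$ is odd, and all permutations of $x^{\pm\delta}(y_i)$ if $i$ is even. These vectors lie in $[0,1]^m$. The menu also contains the outside option, and the grand bundle at price $P_{2K}+2\gamma$.

By (3), each type in the support values her best allocation in tier $i$ at a number in $[sq_i-3\delta,\,sq_i)$. She values the grand bundle at $s+r$. Hence $|\kappa|\le3\delta$ on $\Omega$. Comparison with tier $2K$ shows that the grand bundle is bought only if $r\ge2\gamma-3\delta$, which forces $s\ge1+\gamma-3\delta$.

*The deficit.* Types with $s=1$ have utility zero. The type $t^0(v^*)$ strictly prefers the grand bundle. A type $t^0(v)$ that does not buy the grand bundle has $b\le2\delta$. Thus $\mathrm{Def}=O(\delta)=O(\gamma\Gamma)$.

*The stripes.* Consecutive differences of $sq_i-P_i$ equal $(s-s_i)(q_i-q_{i-1})$. Suppose $s$ lies in stripe $i$, at distance at least $\gamma\ell$ from both ends. Then $sq_i-P_i$ exceeds zero and all other such quantities by at least $4\gamma\ell^2\ge4\delta$. So all three types $t^\theta(v)$ choose tier $i$. By (3),
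$$\kappa=-\frac{2\delta W\sigma}{1+2\delta}\quad(i\text{ odd}),\qquad\kappa=2\delta W\sigma\quad(i\text{ even}).$$
Here $2W\sigma=1+O(\gamma)$, and only a $2\gamma$ fraction of each stripe was excluded. Therefore $\kappa_{\rm even}-\kappa_{\rm odd}\ge(2-O(\gamma))\delta$. Apply Lemma 3.1. ∎

### B.4 Proof of Lemma 3.3

Unsubscripted expectations in this proof are over uniform $\beta$. Let $N_k=N_{k-1}+d_k\beta_k$ be a nonnegative martingale with $N_0>0$, where $d_k$ depends on the earlier labels. Under the law with density $N_L/N_0$, the conditional probability of $\beta_k=1$ is $\frac12+\pi_k$, where $\pi_k=d_k/(2N_{k-1})$.

Realize this law as a causal labeling of $x^\theta(y)$. In round $k$, draw a fresh uniform number in $[0,1]$. Take the higher coordinate if it is below $\frac12+\theta$, and the label $1$ if it is below $\frac12+\pi_k$. The conditional expectation of $\beta_k(X_k-\bar x)$ is
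$$2\sigma\Big(\min\{\tfrac12+\theta,\tfrac12+\pi_k\}-(\tfrac12+\theta)(\tfrac12+\pi_k)\Big)=\sigma\big(\tfrac12-|\theta-\pi_k|-2\theta\pi_k\big).$$
Also $x_{\max}-\bar x=\sigma(\frac12-\theta)$ and $\bar x-x_{\min}=\sigma(\frac12+\theta)$. Substituting in (1) gives
$$N_0f_\theta(y)\ge\mathbb E[N_LZ(y)]-\sigma\,\mathbb E\Big[\sum_k\Delta_k\big(|\theta N_{k-1}-\tfrac{d_k}2|+\theta d_k\big)+\theta N_L(A-B)\Big].\tag{9}$$
Recall that $\mathbb E[\sum_k\Delta_k+A+B]=2z^\sigma\le2$. If $N_k\le2$, $|d_k|\le\omega$ and $|\theta|\le\omega$, then (9) implies
$$N_0f_\theta(y)\ge\mathbb E[N_LZ(y)]-6\omega.\tag{10}$$

Define real martingales $J,M$ by
$$(1-J_k)+\mathrm iM_k=(1+\omega^2)^{-L/2}\prod_{j\le k}(1+\mathrm i\omega\beta_j).$$
The right side has modulus at most $1$, so $0\le J_k\le2$ and $|M_k|\le1$. Moreover $M_0=0$, $0<J_0\le L\omega^2/2\le\gamma^2$, and
$$M_k-M_{k-1}=\omega(1-J_{k-1})\beta_k,\qquad J_k-J_{k-1}=\omega M_{k-1}\beta_k.$$
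Set
$$D(y)=\mathbb E[M_LZ(y)]-\tfrac\omega2\sigma\,\mathbb E[A-B],\qquad Q(y)=\mathbb E[J_LZ(y)].$$
The bounds on $D^\sigma$ and $Q^\sigma$ follow from $Z^\sigma\ge0$. Applying (10) to $N=1\pm M$ gives (4). Applying it to $N=J$ and $N=2-J$ gives
$$J_0f_\theta-2\,\mathrm{gap}_\theta-6\omega\le Q\le J_0f_\theta+6\omega,$$
which proves (5).

For (6), use (9) with $\theta=\pm\delta$ and $N=1\pm\lambda M$. Then $d_k=\pm2\delta(1-J_{k-1})$, so
$$|\theta N_{k-1}-\tfrac{d_k}2|+\theta d_k\le\delta(J_{k-1}+2\lambda),\qquad\theta N_L(A-B)\le\pm\delta(A-B)+\delta\lambda(A+B).$$
Since $\delta=\lambda\omega/2$, the term $\pm\delta(A-B)$ is accounted for in $\pm\lambda D$. The martingale property gives $\mathbb E\sum_k\Delta_kJ_{k-1}=\mathbb E[J_L\sum_k\Delta_k]\le2Q^\sigma$. The remaining terms in the bracket of (9) have expectation at most $4\delta\lambda$. This proves (6). ∎

### B.5 Proof of Lemma 3.4

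Each $\mathcal M(v)$ is a centrally symmetric convex body. Subtracting an affine function from $U$ changes neither $\mathcal M$ nor $e$. After subtracting one that supports $U$ at $v$, we have
$$0\le U\le\eta\quad\text{on }v+\mathcal M(v).\tag{11}$$

*Nearby bodies are comparable.* Let $v'\in v+\frac12\mathcal M(v)$ and $w\in\frac12\mathcal M(v)$. By (11), the second difference of $U$ at $v'$ with step $w$ is at most $2\eta$. Halving the step at least halves it. Thus $\mathcal M(v)\subseteq4\mathcal M(v')$.

If $v'\in v+\frac18\mathcal M(v)$, it follows that $v\in v'+\frac12\mathcal M(v')$. Exchanging the two points gives
$$\tfrac14\mathcal M(v)\subseteq\mathcal M(v')\subseteq4\mathcal M(v).\tag{12}$$

*A local bound.* Choose $w_1,w_2\in\mathcal M(v)$ maximizing $|\det(w_1,w_2)|$. The parallelogram $\mathcal P=\{c_1w_1+c_2w_2:|c_1|,|c_2|\le1\}$ contains $\mathcal M(v)$ and has at most twice its area. For $v'\in v+\frac18\mathcal M(v)$, the inclusion (12) and the approximate subgradient inequalities give
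$$e(v')\le\frac4{\sqrt\lambda}\sum_{i=1}^2\Big(U(v'+\sqrt\lambda w_i)+U(v'-\sqrt\lambda w_i)-2U(v')+2\lambda\eta\Big).$$

Fix $|c_2|\le\frac18$ and put $\phi(c)=U(v+cw_1+c_2w_2)$. By (11), $\phi$ takes values in $[0,\eta]$ on $[-\frac12,\frac12]$. Its slopes on $[-\frac14,\frac14]$ therefore lie in $[-4\eta,4\eta]$. Since $\sqrt\lambda\le\frac18$,
$$\int_{-1/8}^{1/8}\big(\phi(c+\sqrt\lambda)+\phi(c-\sqrt\lambda)-2\phi(c)\big)\,dc\le8\eta\lambda.$$
The same holds in direction $w_2$. Integrating the nonnegative bound on $e$ over $v+\frac18\mathcal P$ yields
$$\int_{v+\mathcal M(v)/8}e=O(\eta\sqrt\lambda)\cdot\mathrm{area}(\mathcal M(v)).\tag{13}$$

*Covering.* Choose a maximal family of points $v_i\in\Omega$ whose sets $v_i+\mathcal M(v_i)/256$ are disjoint. It is finite, because $U$ is locally Lipschitz and so all the bodies contain a common ball. The sets lie in a region of area $O(1)$, so $\sum_i\mathrm{area}(\mathcal M(v_i))=O(1)$.

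For any $v\in\Omega$, the set $v+\mathcal M(v)/256$ meets one of them. Applying (12) twice at a common point gives $\mathcal M(v)\subseteq16\mathcal M(v_i)$. Hence $v\in v_i+\frac{17}{256}\mathcal M(v_i)\subseteq v_i+\frac18\mathcal M(v_i)$. Summing (13) over $i$ proves the lemma. ∎

### B.6 Proof of Proposition 3.5

Assume $F(0)=0$. Since $F$ is symmetric and convex, averaging coordinates never raises the price. Hence
$$U_\theta(v)=\max\{v\cdot y-f_\theta(y):x^\theta(y)\in[0,1]^m\},$$
and reduced allocations attain this maximum. If $W>0$, they have $0\le\sigma\le1$, since otherwise the constant allocation with the same mean would be strictly better.

By (3), types can imitate one another to obtain
$$|U_{\pm\delta}(v)-U_0(v)|\le2\delta W\le(1+\gamma)\delta\qquad(v\in\Omega).\tag{14}$$

We may assume $\mathrm{Rev}(F)\ge R$. Lemma 3.1 and (2) then give $\mathrm{Def}=O(\gamma^3)$. The first term of the deficit shows that $y^*$ has mean $1-O(\gamma)$ and spread $O(\gamma)$. The second term and the Lipschitz property show that $U_0=O(\gamma)$ on $\Omega$ and at $v^*$.

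**Step 1: Obtaining a certificate.** Fix $v\in\Omega$. Let $y_0,y_\pm$ be reduced allocations of $t^0(v),t^{\pm\delta}(v)$, and put $z(y)=v\cdot y-U_0(v)$. Then $z\le f_0$ on $[0,1]^2$, with equality at $y_0$.

Add the penalty $\Lambda\big((x_{\max}-1)_++(-x_{\min})_+\big)$ to $F$. This keeps $F$ in $\mathcal N_L$ and does not change it on the cube. The vector $v$ is a subgradient of the original $f_0$ at $y_0$ plus a normal vector to the square. For large $\Lambda$, that normal vector is a subgradient of the penalty. So $z$ now supports $f_0$ on all of $\mathbb R^2$.

As $z^\sigma=W\in(0,1]$, Lemmas 2.5 and 3.3 supply $D$ and $Q$.

**Step 2: Bounding $Q$.** We have
$$\mathrm{gap}_0(0)=U_0(v),\qquad\mathrm{gap}_0(y^*)=(v^*-v)\cdot y^*-U_0(v^*)+U_0(v),$$
$$\mathrm{gap}_{\pm\delta}(y_\pm)=U_0(v)-U_{\pm\delta}(v).\tag{15}$$
All four gaps are $O(\gamma)$, and the corresponding prices are $O(1)$.

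Apply (5) successively at $0$, $y^*$ and $y_\pm$. The first gives $Q^0=O(\gamma)$. The second gives $Q^\mu=O(\gamma)$, because $0\le Q^\sigma\le2$ and $y^*$ has spread $O(\gamma)$. The last gives $\sigma_\pm Q^\sigma=O(\gamma)$.

The two gaps in (15) sum to $-2\kappa(v)$. Adding the inequalities (6) at $y_+$ and $y_-$ therefore gives
$$\kappa(v)\le\tfrac\lambda2|D(y_+)-D(y_-)|+O(\gamma\delta).\tag{16}$$

**Step 3: Bounding $D$.** Take $U=U_0$ and $\eta=2\omega$ in Lemma 3.4, so that $\lambda\eta=4\delta$. Let $w=\nabla D/10$, with the gradient taken in $(a,b)$.

Inequality (4) at $0$ and $y^*$ gives $D^\mu=O(\gamma)$. Since $|D^\sigma|\le2$, we have $w\in[-1,1]^2$, and both points $v\pm w$ have $W>0$. For $y\in[0,1]^2$ with $\sigma\ge0$, we have $\mathrm{gap}_0(y)\ge0$, so (4) gives
$$(v\pm w)\cdot y-f_0(y)=U_0(v)-\mathrm{gap}_0(y)\pm\frac{D(y)-D^0}{10}\le U_0(v)\mp\frac{D^0}{10}+\omega.$$
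Maximizing over $y$ for each sign and adding shows that $w\in\mathcal M(v)$.

Let $\tilde y_\pm$ have the mean of $y_\pm$ and spread $(1-2\delta)\sigma_\pm$. Every type $t^0(v')$ can buy $x^{\pm\delta}(y_\pm)$. By (3) and (14),
$$U_0(v')\ge v'\cdot\tilde y_\pm-f_{\pm\delta}(y_\pm)\ge U_0(v)+(v'-v)\cdot\tilde y_\pm-4\delta.$$
Thus $\tilde y_\pm$ are $\lambda\eta$-subgradients at $v$, and $|D(y_+)-D(y_-)|\le10e(v)+4\delta$.

**Step 4: Averaging.** Inequality (16) now gives $\kappa(v)\le5\lambda e(v)+O(\gamma\delta)$ for every $v\in\Omega$. By Lemma 3.4 and $\lambda\le\gamma^7$,
$$\kappa_{\rm even}\le O\big(\delta\sqrt\lambda/\gamma^2\big)+O(\gamma\delta)=O(\gamma\delta).$$
Also $-\kappa_{\rm odd}\le(1+\gamma)\delta$ by (14). Lemma 3.1 and $\mathrm{Def}\ge0$ complete the proof. ∎

### B.7 Proofs of Lemmas 4.1 and 4.2

*Lemma 4.1.* Let $\nu$ be the empirical law of the coordinates of $t$, with support $\mathcal A$. Let $\mathsf W$ be the 1-Wasserstein distance. For a word $w\in\mathcal A^L$ with empirical law $\nu_w$, put $V_w=-\mathsf W(\nu_w,\nu)$. For shorter words, put
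$$V_w(x)=\frac1m\sum_j\max_{\alpha\in\mathcal A}\Big(\frac{\alpha x_j}L+V_{w\alpha}(x)\Big).$$
Each step is a GroupMax layer followed by mean pooling, so $V=V_\emptyset\in\mathcal N_L$.

This is the optimal value of the following game. A player sees $L$ independent uniform goods, assigns each a number $\alpha_k\in\mathcal A$ on arrival, and receives $\frac1L\sum_k\alpha_kX_k-\mathsf W(\nu_w,\nu)$.

For the lower bound, assign $(\pi t)_j$ to good $j$, where $\pi$ attains $S_t(x)$. The first term has expectation $S_t(x)$, and the assigned numbers are i.i.d. from $\nu$. The distance $\mathsf W$ is the integral over $[0,1]$ of the absolute difference of the distribution functions. At each point, that difference has mean zero and variance at most $1/(4L)$. So the expected penalty is at most $1/(2\sqrt L)$.

For the upper bound, fix any strategy and choose $k$ uniformly. Then $X_k$ is a uniform coordinate of $x$, and $\alpha_k$ has law $\mathbb E\nu_w$. By Birkhoff's theorem, $S_t(x)$ is the maximum of $\mathbb E[\alpha X]$ over couplings with $\alpha\sim\nu$. Since $0\le X\le1$,
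$$\mathbb E[\alpha_kX_k]\le S_t(x)+\mathsf W(\mathbb E\nu_w,\nu)\le S_t(x)+\mathbb E\,\mathsf W(\nu_w,\nu).\qquad∎$$

*Lemma 4.2.* Let $x$ and $x'$ be the choices of $t$ and $t'$. Adding their optimality inequalities gives
$$p(x')-p(x)+\|t-t'\|_\infty\ge(1-\sqrt\xi)\big(P(x')-P(x)\big).$$
Hence $\sqrt\xi\,(P(x')-P(x))\ge-\xi$. Also $P(x)\ge p(x)-\xi$, and $p(x)\le1$ by individual rationality. The new payment is at least
$$(1-\sqrt\xi)\big(p(x)-\xi-\sqrt\xi\big)\ge p(x)-2\sqrt\xi.\qquad∎$$

### B.8 Proofs of Theorem 2.3 and Corollary 4.3

*Theorem 2.3(b).* Take any truthful, individually rational mechanism and average it over permutations. Its revenue is unchanged. Its utility function $u$ is symmetric, Lipschitz and minimized at $0$. By raising all payments, we may assume $u(0)=0$. As in [1], define
$$p(x)=\max_{t\in[0,1]^m}\big(\langle t,x\rangle-u(t)\big)=\max_{t\in[0,1]^m}\big(S_t(x)-u(t)\big).\tag{17}$$
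Then $p(0)=0$. By truthfulness, each type's original allocation is optimal under $p$ and has its original price.

Restrict the last maximum to a finite set of types, changing it by at most $1/(2\sqrt L)$. Replace each $S_t$ by the network of Lemma 4.1, and run these networks in parallel. The result is an $F\in\mathcal N_L$ with $p-L^{-1/2}\le F\le p$. Apply Lemma 4.2 with $P=F-F(0)$ and $\xi=L^{-1/2}$. Since $\mathcal N_L$ is closed under nonnegative scaling, (b) follows.

*Theorem 2.3(a).* For small enough $\gamma$, Propositions 3.2 and 3.5 give a revenue gap of at least $\Gamma/2$. Divide all values by $3$. This gives an exchangeable distribution on $[0,1]^m$ with gap at least $\Gamma/6$.

Now replace each type $t$ by $(1-\xi)t+\xi t''$, where $t''$ is independent and uniform on $[0,1]^m$. The new distribution is exchangeable and has a density. By Lemma 4.2 and (17), both the optimal revenue and the supremum over $\mathcal N_L$ change by at most $2\sqrt\xi$. Taking $\sqrt\xi=\Gamma/48$ leaves a gap of at least $\Gamma/12$. By (2), this is at least $cL^{-1/4}$.

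*Corollary 4.3.* Finite restrictions of the last maximum in (17) approximate $p$ uniformly. Each is a maximum of finitely many affine functions, so it belongs to the first class. It also belongs to the third class, because $S_t(x)$ is the inner product of the sorted vectors. This identity also shows that the third class is convex and permutation-invariant. The second class approximates every continuous symmetric function on $[0,1]^m$ uniformly [3]. In each case, apply Lemma 4.2 and let $\xi\to0$. ∎
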